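# SUBSPACES OF STRICTLY MAXIMAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed hyperplane can consist of strictly maximal points only if the ordering cone has a bounded base. We ask which cones admit some infinite-dimensional subspace of strictly maximal points. We prove that every normal cone does, provided the space contains a copy of $E\oplus E$ for some infinite-dimensional $E$ with an unconditional basis. In a Banach lattice, the positive cone admits such a subspace if and only if all normal cones do, and this happens exactly when the lattice contains the square of an infinite-dimensional space. In particular, there is a reflexive lattice whose positive cone admits none. For self-dual cones in $\ell^2$, the best modulus of strict maximality over infinite-dimensional subspaces takes exactly the values in $(0,1/\sqrt2\,]$. Finally, we give dual statements on linear scalarization and constraint qualifications.

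**Key words.** vector optimization, strict maximality, normal cone, unconditional basis, Banach lattice, distortion

**AMS subject classifications.** 90C29, 46B40, 46B42, 46N10

## 1. Introduction

Strict maximality, introduced by Bednarczuk and Song [4], requires that a feasible point which almost dominates a given point be close to it. Casini and Miglierina [5] found two geometrical sources of this behavior. A positive supporting functional may strongly expose the point, or it may define a bounded base of the ordering cone $K$. Their basic example is a hyperplane. If $x^*$ is positive somewhere on $K$, then the points of $\ker x^*$ are strictly maximal in $\ker x^*$ exactly when $x^*$ defines a bounded base [5, Proposition 5.1]. More recently, Daniilidis, De Bernardi, and Miglierina [6] gave sufficient conditions for weakly compact convex sets. These require either a bounded base or a point of weak-to-norm continuity.

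An infinite-dimensional subspace has neither strongly exposed points nor points of continuity. Hence none of these conditions applies to it when $K$ has no bounded base. Nevertheless, the cone $\ell^2_+$ does admit an infinite-dimensional subspace of strictly maximal points (Example 3.4). This leads to our question.

> *Which ordering cones admit an infinite-dimensional subspace all of whose points are strictly maximal?*

A simple example shows that some assumption such as normality is needed (Example 3.5). We have not found the question in the literature. The closest results concern the stabilization of Lipschitz functions, which can be applied to the distance from $K$. Milman's theorem [14] gives, for every normal cone, subspaces of all finite dimensions with a common modulus of strict maximality. Gowers's theorem [9] gives an infinite-dimensional subspace when the space contains $c_0$. This approach fails already in Hilbert space. As recorded by Odell and Schlumprecht [15, section 1], there is a set $C\subset S_{\ell^2}$ which is at positive distance from $-C$ and at distance zero from every infinite-dimensional subspace. For normal cones in $\ell^2$, the issue is whether such a set can be the unit sphere of a *convex* cone.

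Our first goal is to show that it cannot. More generally, if the space contains a copy of $E\oplus E$, where $E$ is infinite-dimensional and has an unconditional basis, then every normal cone admits an infinite-dimensional subspace of strictly maximal points (Theorem 4.4). No relation between the cone and the basis is assumed. This yields a complete answer for arbitrary cones in the spaces $c_0$, $\ell^q$, and $L^q[0,1]$, $1\le q<\infty$ (Corollary 4.5). It also identifies the Banach lattices in which all normal cones have the property: they are those containing a square (Theorem 5.2). The property fails for the positive cone of the space that Gowers [10] built to solve the hyperplane problem.

Our second goal is quantitative. Every self-dual cone in $\ell^2$ makes an angle of almost $\pi/4$ with suitable subspaces of each finite dimension. We prove that the best angle with an infinite-dimensional subspace can be any number in $(0,\pi/4]$, and no other (Theorem 6.3).

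Section 2 fixes the notation, and section 3 contains elementary facts and examples. The main existence theorem is proved in section 4. Sections 5 and 6 treat Banach lattices and self-dual cones, respectively. Section 7 turns to linear scalarization and to a consequence for constraint qualifications.

## 2. Notations and preliminaries

Throughout, $X$ is an infinite-dimensional real Banach space, with closed unit ball $B_X$ and unit sphere $S_X$. Subspaces are closed and linear, and "$X$ contains $Z$" means that some subspace of $X$ is isomorphic to $Z$.

An *ordering cone* is a closed, convex, pointed cone $K\ne\{0\}$. Its dual cone is $K^*=\{x^*\in X^*:x^*\ge0\text{ on }K\}$. The distance function $d(\cdot,K)$ is sublinear and is dominated by the norm. An ordering cone is *normal* if there is $\nu\ge1$ such that $\|k\|\le\nu\|k+k'\|$ for all $k,k'\in K$.

**Lemma 2.1.** *If $K$ is normal with constant $\nu$, then*
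$$d(x,K)+d(-x,K)\ge\frac{\|x\|}{\nu+1}\qquad\text{for every }x\in X.$$

*Proof.* For $k,k'\in K$ we have
$$\|x\|\le\|x-k\|+\nu\|k+k'\|\le(\nu+1)\big(\|x-k\|+\|x+k'\|\big).$$
Take the infimum over $k$ and $k'$. $\square$

A *square* is a space isomorphic to $Z\oplus Z$ for some infinite-dimensional Banach space $Z$. It is an *unconditional square* if $Z$ can be chosen with an unconditional basis. The spaces $c_0$ and $\ell^q$, $1\le q<\infty$, are unconditional squares.

After a renorming, an unconditional basis is 1-unconditional, and the space is then a Banach lattice under the coordinatewise order. If $(x_n)$ is a normalized disjoint sequence in a Banach lattice, then $\|\sum a_nx_n\|$ depends only on the numbers $|a_n|$, and
$$\max_n|a_n|\le\Big\|\sum_n a_nx_n\Big\|.\tag{2.1}$$

We shall use three known facts.

- A Banach lattice not containing $c_0$ is order continuous [12, sections 1.a and 1.c].
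- A separable subspace of an order continuous Banach lattice either embeds in an $L^1$ space or contains a normalized sequence $(y_n)$ such that $\|y_n-x_n\|\to0$ for some disjoint sequence $(x_n)$ in the lattice. This is the Kadec–Pełczyński dichotomy; see [8] and [12, section 1.c].
- Every infinite-dimensional subspace of an $L^1$ space contains some $\ell^q$ [1].

Together they give the following statement.

**Theorem 2.2.** *Let $X$ be a Banach lattice containing neither $c_0$ nor any $\ell^q$, $1\le q<\infty$. For every infinite-dimensional subspace $Y$ and every $\eta>0$, there are a normalized disjoint sequence $(x_n)\subset X$ and a sequence $(y_n)\subset Y$ with $\sum_n\|x_n-y_n\|\le\eta$.*

## 3. Strict maximality on subspaces

**Definition 3.1** ([4]). Let $K$ be an ordering cone and $C\subset X$. A point $x_0\in C$ is *strictly maximal*, written $x_0\in\operatorname{StMax}(C,K)$, if to each $\varepsilon>0$ there corresponds $\delta>0$ with
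$$(C-x_0)\cap(\delta B_X+K)\subset\varepsilon B_X.$$

We call a nonzero subspace $Y$ *$K$-strict* if $\operatorname{StMax}(Y,K)=Y$, and we set
$$\gamma(Y,K)=\inf\{d(y,K):y\in S_Y\}\in[0,1].$$

**Proposition 3.2.** *For a nonzero subspace $Y$, the following are equivalent:*

(i) $\operatorname{StMax}(Y,K)\neq\emptyset$;

(ii) $Y$ *is $K$-strict;*

(iii) $\gamma(Y,K)>0$.

*Proof.* Since $Y-x_0=Y$ for all $x_0\in Y$, (i) and (ii) are equivalent. If they hold and $\delta$ corresponds to $\varepsilon=1/2$, then $S_Y$ misses $\delta B_X+K$, so $\gamma(Y,K)\ge\delta$. If (iii) holds, then Definition 3.1 is satisfied with $\delta=\gamma(Y,K)\,\varepsilon$. $\square$

*Remark 3.3.* Subspaces of finite codimension give nothing beyond the hyperplanes of [5]. Let $\gamma=\gamma(Y,K)>0$. For $k\in K$ and $y\in Y$ we have $\gamma\|y\|\le\|k-y\|$, whence $\|k\|\le(1+1/\gamma)\,d(k,Y)$. If $Y$ has finite codimension, then $d(\cdot,Y)$ is weakly continuous, so $0$ is a point of continuity of $K$. Hence $K$ has a bounded base [5, Remark 3.6].

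*Example 3.4.* Let $K=\ell^2_+$, and let $Y$ be the closed span of the vectors $e_{2n-1}-e_{2n}$. Every $y\in Y$ satisfies $d(y,K)=\|y^-\|=\|y\|/\sqrt2$. Thus $Y$ is $K$-strict, although $K$ has no bounded base.

*Example 3.5.* Consider the ordering cone
$$K=\{x\in\ell^2:|x_m|\le mx_1\text{ for all }m\ge2\},$$
which appears in [6, Proposition 3.3]. For each $n$, every infinite-dimensional subspace contains a unit vector $y$ whose first $n$ coordinates vanish. Then $y+e_1/n\in K$. Hence no infinite-dimensional subspace is $K$-strict. Since $d(\pm e_n,K)\to0$, Lemma 2.1 shows that this cone is not normal.

## 4. Normal cones and unconditional squares

In this section, $E$ is an infinite-dimensional Banach space with a normalized 1-unconditional basis $(e_n)$, and $P$ is the set of finite nonnegative combinations of the $e_n$.

A sublinear function $p:E\to[0,\infty)$ is *admissible* if, for some $c>0$,
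$$p(x)\le\|x\|\quad\text{and}\quad p(x)+p(-x)\ge c\|x\|\qquad\text{for all }x\in E.\tag{4.1}$$
Such a function is 1-Lipschitz. It is *singular* if $\inf_{S_Z}p=0$ for every infinite-dimensional subspace $Z\subset E$.

One should think of $p$ as the distance from a cone unrelated to $P$. Singularity provides many vectors close to that cone, but says nothing about the signs of their coordinates. The main step is to show that all these signs can be taken equal. We first construct long, almost increasing chains of disjoint vectors.

**Lemma 4.1.** *Let $p$ be admissible and singular. Suppose that, for some $\varepsilon\in(0,1]$, we have $p(x)\ge\varepsilon\|x\|$ for all $x\in P$. Then, for all integers $N,m\ge0$ and all $\eta>0$, there are pairwise disjoint $w_0,\dots,w_N\in P$, supported in $\{m+1,m+2,\dots\}$, such that*
$$\|w_0\|=1\quad\text{and}\quad\sum_{j=1}^Np(w_j-w_{j-1})\le\eta.\tag{4.2}$$

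*Proof.* We use induction on $N$. For $N=0$, take $w_0=e_{m+1}$.

Suppose the statement holds for $N$. Fix $m$ and $\eta$, and put $\delta=\min\{\varepsilon/2,\varepsilon\eta/8\}$. For $n=1,2,\dots$, choose a chain $w^n_0,\dots,w^n_N$ as in the statement, with $2^{-n}\delta$ in place of $\eta$. We require each chain to be supported beyond $m$ and beyond all the preceding chains.

The closed span of $(w_0^n)_n$ is infinite-dimensional. Since $p$ is singular and continuous, there is a finite combination $z=\sum_na_nw_0^n$ with $\|z\|=1$ and $p(z)\le\delta$. By (2.1), $|a_n|\le1$. Define
$$u=\sum_na_n^-w_0^n,\qquad v_j=\sum_na_n^+w_j^n\quad(0\le j\le N).$$
The vectors $u,v_0,\dots,v_N$ belong to $P$ and are supported beyond $m$. They are pairwise disjoint, because $u$ involves only the chains with $a_n<0$, while the $v_j$ involve only those with $a_n>0$. Since $v_0-u=z$, sublinearity gives
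$$p(v_0-u)+\sum_{j=1}^Np(v_j-v_{j-1})\le\delta+\sum_na_n^+2^{-n}\delta\le2\delta.$$
Moreover,
$$\varepsilon(1-\|u\|)\le\varepsilon\|v_0\|\le p(v_0)\le p(z)+p(u)\le\frac\varepsilon2+\|u\|,$$
so $\|u\|\ge\varepsilon/4$. Divide $u,v_0,\dots,v_N$ by $\|u\|$. The resulting $N+2$ vectors form a chain for which the sum in (4.2) is at most $8\delta/\varepsilon\le\eta$. $\square$

**Proposition 4.2.** *If $p$ is admissible and singular, then*
$$\inf\big\{\min\{p(x),p(-x)\}:x\in P,\ \|x\|=1\big\}=0.$$

*Proof.* Otherwise there is $\varepsilon\in(0,1]$ such that
$$p(x)\ge\varepsilon\|x\|\quad\text{and}\quad p(-x)\ge\varepsilon\|x\|\qquad\text{for all }x\in P.\tag{4.3}$$
Fix an integer $M\ge1$, and apply Lemma 4.1 with $N=2M-1$ and $\eta=\varepsilon/2$. By (4.2), $p(w_j-w_0)\le\eta$ for every $j$. In particular,
$$\varepsilon\|w_N\|\le p(w_N)\le p(w_0)+\eta\le2.$$
Put
$$s=\sum_{j=0}^Nw_j,\qquad t=\sum_{i=0}^{M-1}(w_{2i+1}-w_{2i}).$$
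The $w_j$ are disjoint, so $\|s\|=\|t\|$. We can also write
$$-t=w_0+\sum_{i=1}^{M-1}(w_{2i}-w_{2i-1})-w_N.$$
Each increment $w_j-w_{j-1}$ occurs exactly once in these two expressions for $t$ and $-t$. Therefore (4.1) and (4.2) give
$$c\|s\|\le p(t)+p(-t)\le\eta+\|w_0\|+\|w_N\|\le\frac4\varepsilon.\tag{4.4}$$

On the other hand, $-2Mw_0=\sum_{j=0}^N(w_j-w_0)-s$. By (4.3),
$$2M\varepsilon\le p(-2Mw_0)\le2M\eta+\|s\|=M\varepsilon+\|s\|.$$
Thus $\|s\|\ge M\varepsilon$, which contradicts (4.4) when $M>4/(c\varepsilon^2)$. $\square$

Nonnegative combinations preserve upper estimates for sublinear functions. For this reason Proposition 4.2 can be iterated.

**Lemma 4.3.** *Let $p_0,\dots,p_r$ be admissible and singular, and let $\varepsilon>0$. Then there are $x\in S_E$ and signs $\sigma_0,\dots,\sigma_r\in\{-1,1\}$ such that $p_i(\sigma_ix)<\varepsilon$ for every $i$.*

*Proof.* Let $p$ be admissible and singular, and let $(b_n)$ be a normalized block sequence of $(e_n)$. Every tail of $(b_n)$ is a 1-unconditional basis of its closed span, and the restriction of $p$ to that span is admissible and singular.

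Apply Proposition 4.2 to successive tails. We obtain a normalized block sequence $(b'_n)$ of $(b_n)$, with nonnegative coefficients, such that $\min\{p(b'_n),p(-b'_n)\}<2^{-n}\varepsilon$. After passing to a subsequence, there is a single sign $\sigma$ with $p(\sigma b'_n)<2^{-n}\varepsilon$ for all $n$. By (2.1) and sublinearity, $p(\sigma x)<\varepsilon$ whenever $x$ is a finite nonnegative combination of the $b'_n$ with $\|x\|=1$.

Starting from $(e_n)$, perform this construction for $p_0,\dots,p_r$ in turn, each time on the sequence just obtained. Let $x$ be any term of the last sequence. Then $x$ is a nonnegative combination of the terms of each earlier sequence, so it satisfies all the required estimates. $\square$

**Theorem 4.4.** *Let $K\subset X$ be an ordering cone, and let $W\subset X$ be an unconditional square. Suppose that, for some $\kappa>0$,*
$$d(w,K)+d(-w,K)\ge\kappa\|w\|\qquad\text{for all }w\in W.\tag{4.5}$$
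*Then $W$ contains an infinite-dimensional $K$-strict subspace.*

*In particular, if $X$ contains an unconditional square, then every normal cone $K\subset X$ admits an infinite-dimensional $K$-strict subspace.*

*Proof.* Choose $E$ as above and an isomorphism $T:E\oplus_2E\to W$ with $\|T\|\le1$. For $\theta\in[0,\pi]$ and $x\in E$, put
$$T_\theta x=T(x\cos\theta,\,x\sin\theta),\qquad p_\theta(x)=d(T_\theta x,K).$$
Each $T_\theta$ is an isomorphic embedding of norm at most one. Each $p_\theta$ satisfies (4.1) with the same constant $c=\kappa/\|T^{-1}\|$. Furthermore,
$$|p_\theta(x)-p_{\theta'}(x)|\le|\theta-\theta'|\,\|x\|,\qquad p_\pi(x)=p_0(-x).\tag{4.6}$$

We claim that some $p_\theta$ is not singular. Suppose that all of them are. Choose $r$ with $\pi/r<c/2$, and set $\theta_i=i\pi/r$. Lemma 4.3 gives $x\in S_E$ and signs $\sigma_i$ such that
$$p_{\theta_i}(\sigma_ix)<c/4\qquad(0\le i\le r).$$
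If $\sigma_{i+1}=-\sigma_i$ for some $i$, then
$$c\le p_{\theta_i}(\sigma_ix)+p_{\theta_i}(\sigma_{i+1}x)<\frac c4+\frac c4+\frac\pi r<c,$$
which is impossible. Hence all the signs have a common value $\sigma$. The identity in (4.6) now gives
$$c\le p_0(\sigma x)+p_0(-\sigma x)=p_0(\sigma x)+p_\pi(\sigma x)<c/2,$$
a contradiction. This proves the claim.

Thus there are $\theta$, $\gamma>0$, and an infinite-dimensional subspace $Z\subset E$ such that
$$d(T_\theta z,K)\ge\gamma\|z\|\ge\gamma\|T_\theta z\|\qquad\text{for all }z\in Z.$$
By Proposition 3.2, $T_\theta Z$ is $K$-strict. The last assertion follows from Lemma 2.1. $\square$

Since (4.5) is required only on $W$, we also obtain a criterion for cones that need not be normal. It applies to $c_0$, $\ell^q$, and $L^q[0,1]$ for $1\le q<\infty$, because each infinite-dimensional subspace of these spaces contains $c_0$ or some $\ell^r$.

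**Corollary 4.5.** *Suppose that every infinite-dimensional subspace of $X$ contains an unconditional square. An ordering cone $K\subset X$ admits an infinite-dimensional $K$-strict subspace if and only if the set*
$$F=(B_X+K)\cap(B_X-K)$$
*has bounded intersection with some infinite-dimensional subspace.*

*Proof.* If $\gamma=\gamma(Y,K)>0$, then $F\cap Y\subset\gamma^{-1}B_X$.

Conversely, let $F\cap Y\subset RB_X$, with $R>0$ and $Y$ infinite-dimensional. Every $y\in Y$ with $d(y,K)+d(-y,K)<1$ belongs to $F$. By homogeneity, (4.5) holds on $Y$ with $\kappa=1/R$. Apply Theorem 4.4 to an unconditional square inside $Y$. $\square$

## 5. Banach lattices

We now show that, for Banach lattices, the presence of a square is also necessary. The positive cone of a lattice $X$ is denoted by $X_+$.

**Lemma 5.1.** *Let $Y$ be a subspace of a Banach lattice $X$ with $\gamma=\gamma(Y,X_+)>0$. Let $(x_n)$ be a normalized disjoint sequence, and suppose that $\sum_n\|x_n-y_n\|\le\gamma/4$ for some $(y_n)\subset Y$. Then both $(x_n^+)$ and $(x_n^-)$ are equivalent to $(x_n)$.*

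*Proof.* Consider finite sums $x=\sum a_nx_n$ and $y=\sum a_ny_n$. By (2.1), $\|x-y\|\le\frac\gamma4\|x\|$. Since $\gamma\le1$,
$$\|x^-\|\ge d(x,X_+)\ge\gamma\|y\|-\|x-y\|\ge\frac\gamma2\|x\|.$$
Apply this inequality to the two vectors $\mp\sum|a_n|x_n$, whose negative parts are $\sum|a_n|x_n^{\pm}$. Using disjointness, we obtain
$$\frac\gamma2\Big\|\sum a_nx_n\Big\|\le\Big\|\sum a_nx_n^\pm\Big\|\le\Big\|\sum a_nx_n\Big\|.\qquad\square$$

**Theorem 5.2.** *For an infinite-dimensional Banach lattice $X$, the following are equivalent:*

(i) *every normal cone $K\subset X$ admits an infinite-dimensional $K$-strict subspace;*

(ii) *there is an infinite-dimensional $X_+$-strict subspace;*

(iii) *$X$ contains a square.*

*Proof.* The cone $X_+$ is normal, so (i) implies (ii). If $X$ contains $c_0$ or some $\ell^q$, all three statements hold by Theorem 4.4. We may therefore assume that Theorem 2.2 applies.

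Suppose that (ii) holds. Theorem 2.2 and Lemma 5.1 give a normalized disjoint sequence $(x_n)$ such that the closed spans of $(x_n^+)$ and of $(x_n^-)$ are infinite-dimensional and isomorphic. These two subspaces are disjoint in the lattice sense. Hence their sum is a topological direct sum, and (iii) follows.

Suppose that $X$ contains $Z\oplus Z$, with $Z$ infinite-dimensional. Apply Theorem 2.2, with $\eta=1/2$, to a copy of $Z$ in $X$. By (2.1), the resulting sequence $(y_n)$ is equivalent to $(x_n)$, so it is an unconditional basic sequence. Thus $Z$ contains an infinite-dimensional space $E$ with an unconditional basis, and $X$ contains $E\oplus E$. Theorem 4.4 gives (i). $\square$

In particular, property (ii) depends only on the isomorphic type of $X$, and not on its order.

Let $G$ be the space constructed by Gowers in [10]. It is reflexive and has an unconditional basis for which no two disjointly supported infinite-dimensional block subspaces are isomorphic; see [7, sections 1.1 and 2.1], where it is denoted by $G_u$. We regard $G$ as a Banach lattice.

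**Corollary 5.3.** *The cone $G_+$ is normal and generating, and $\operatorname{StMax}(Y,G_+)=\emptyset$ for every infinite-dimensional subspace $Y\subset G$.*

*Proof.* The first assertion holds in every Banach lattice. Suppose that $Y$ is infinite-dimensional and $\gamma=\gamma(Y,G_+)>0$. The usual gliding hump argument gives a normalized block sequence $(x_n)$ and vectors $y_n\in Y$ with $\sum\|x_n-y_n\|\le\gamma/4$. By Lemma 5.1, $(x_n^+)$ and $(x_n^-)$ span isomorphic, disjointly supported block subspaces, which is impossible. Now apply Proposition 3.2. $\square$

By contrast, Theorem 4.4 shows that no normal cone in $G\oplus G$ behaves in this way.

*Remark 5.4.* Outside the class of Banach lattices, we do not know whether "unconditional square" can be replaced by "square" in Theorem 4.4.

## 6. Self-dual cones in Hilbert space

The proof of Theorem 4.4 gives no lower bound for the quantity
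$$\Gamma(K)=\sup\{\gamma(Y,K):\dim Y=\infty\}.$$
We show that there is no uniform bound even for self-dual cones in $\ell^2$, that is, cones with $K=K^*$. In this setting, $\gamma(Y,K)$ is the sine of the angle between $Y$ and $K$.

A self-dual cone is normal with constant one. By Moreau's decomposition, each $x$ can be written as $k-k'$, where $k,k'\in K$ are orthogonal, $\|k'\|=d(x,K)$, and $\|k\|=d(-x,K)$. Hence
$$d(x,K)^2+d(-x,K)^2=\|x\|^2.\tag{6.1}$$
Milman's theorem [14] states that a Lipschitz function on $S_{\ell^2}$ has arbitrarily small oscillation on the spheres of suitable subspaces of any finite dimension. By (6.1), every self-dual cone therefore admits subspaces of each finite dimension with $\gamma(Y,K)$ arbitrarily close to $1/\sqrt2$.

A set $A\subset S_{\ell^2}$ is *asymptotic* if it is at distance zero from $S_Y$ for every infinite-dimensional subspace $Y$. We use the following form of the distortion theorem.

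**Theorem 6.1** (Odell and Schlumprecht [15, section 3]). *For every $\delta>0$ there are asymptotic sets $C_1,C_2,\dots\subset S_{\ell^2}$ such that $|\langle x,y\rangle|\le\delta$ whenever $x\in C_m$, $y\in C_n$, and $m\ne n$.*

The next proof uses the coding method of Maurey and Rosenthal [13], in the form given by Gowers and Maurey [11, section 1].

**Lemma 6.2.** *For every $\varepsilon>0$ there is an asymptotic set $A\subset S_{\ell^2}$ such that $\langle a,b\rangle\ge-\varepsilon$ for all $a,b\in A$.*

*Proof.* Choose $N\ge2$ with $2/(N-1)\le\varepsilon$, and apply Theorem 6.1 with $\delta=N^{-2}$. Passing to dense subsets, we may assume that each $C_n$ is countable. Let $\varphi$ be an injection into $\mathbb N$ from the set of finite sequences in $\bigcup_nC_n$, including the empty sequence. Call $(x_1,\dots,x_N)$ *special* if $x_i\in C_{\varphi(x_1,\dots,x_{i-1})}$ for every $i$.

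Let $(x_i)$ and $(y_j)$ be special. Since $\varphi$ is injective, $|\langle x_i,y_j\rangle|\le\delta$ unless $i=j$ and $(x_1,\dots,x_{i-1})=(y_1,\dots,y_{i-1})$. Among these exceptional pairs, all but at most one satisfy $x_i=y_i$. It follows that
$$\Big\langle\sum_ix_i,\sum_jy_j\Big\rangle\ge-1-N^2\delta=-2,\qquad\Big\|\sum_ix_i\Big\|^2\ge N-N^2\delta=N-1.$$
Let $A$ consist of the normalized sums of special sequences. Then $\langle a,b\rangle\ge-2/(N-1)\ge-\varepsilon$ for $a,b\in A$.

Given an infinite-dimensional subspace $Y$ and $\eta>0$, we can choose a special sequence term by term so that $d(x_i,Y)<\eta$ for all $i$. Its normalized sum is within $N\eta$ of $Y$. Thus $A$ is asymptotic. $\square$

**Theorem 6.3.** *As $K$ ranges over the self-dual cones of $\ell^2$, the values of $\Gamma(K)$ fill exactly the interval $(0,1/\sqrt2\,]$. Each of these values is attained by a self-dual cone with a bounded base.*

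*Proof.* Theorem 4.4 gives $\Gamma(K)>0$, and (6.1) gives $\Gamma(K)\le1/\sqrt2$. It remains to construct, for each $s\in(0,1]$, a self-dual cone with a bounded base such that $\Gamma(K)=s/\sqrt{1+s^2}$.

We work in $\mathbb R\oplus_2H$, where $H=\ell^2$. Take $A\subset S_H$ from Lemma 6.2 with $\varepsilon=s^2$, and put
$$D=\{(s,a):a\in A\}\cup\{(1,x):\|x\|\le s\}.$$
Any two elements of $D$ have a nonnegative inner product. Indeed, the three possible types satisfy
$$s^2+\langle a,b\rangle\ge0,\qquad s+\langle a,x\rangle\ge0,\qquad1+\langle x,x'\rangle\ge1-s^2\ge0.$$

We extend $D$ by the standard maximality argument (compare [3]). By Zorn's lemma, there is a set $K\supset D$ that is maximal among sets with pairwise nonnegative inner products. Clearly $K\subset K^*$. If $v\in K^*$, then $K\cup\{v\}$ still has pairwise nonnegative inner products, so $v\in K$. Thus $K=K^*$ is a self-dual cone.

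For every $y\in S_H$, the vector $v_y=(1,-sy)$ belongs to $K^*$. Hence $K\subset\{(t,x):t\ge s\|x\|\}$, and the first coordinate defines a bounded base of $K$. Moreover, for $k\in K$,
$$\sqrt{1+s^2}\,\|k-(0,y)\|\ge\langle k-(0,y),v_y\rangle\ge s.$$
Therefore $\Gamma(K)\ge\gamma(\{0\}\times H,K)\ge s/\sqrt{1+s^2}$.

For the reverse inequality, note that each $a\in A$ satisfies
$$d\big((0,a),K\big)\le\Big\|(0,a)-\frac{(s,a)}{1+s^2}\Big\|=\frac s{\sqrt{1+s^2}}.$$
Every infinite-dimensional subspace $Y$ meets $\{0\}\times H$ in an infinite-dimensional subspace. Hence $Y$ contains unit vectors arbitrarily close to $\{0\}\times A$, and $\gamma(Y,K)\le s/\sqrt{1+s^2}$. $\square$

## 7. Linear scalarization on subspaces

Linear scalarization replaces a vector problem by the maximization of a functional in $K^*$. A subspace is $K$-strict precisely when every continuous linear objective on it arises in this way. This is a form of the classical duality for positive extensions (see, e.g., [2]), and we include the short proof.

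**Proposition 7.1.** *A nonzero subspace $Y$ is $K$-strict if and only if every $y^*\in Y^*$ extends to an element of $K^*$, that is, if and only if $K^*+Y^\perp=X^*$.*

*Proof.* Let $\gamma=\gamma(Y,K)>0$ and $y^*\in Y^*$. On $Y$, the functional $-y^*$ is dominated by the sublinear function $\gamma^{-1}\|y^*\|\,d(\cdot,K)$. The Hahn–Banach theorem gives a linear extension $f$ of $-y^*$ with the same bound on $X$. Then $f$ is continuous, and $-f\in K^*$ extends $y^*$.

Conversely, let $D=\{y\in Y:d(y,K)\le1\}$. Every $x^*\in K^*$ satisfies $x^*\ge-\|x^*\|$ on $D$. Applying this to positive extensions of $y^*$ and $-y^*$, we see that $D$ is weakly bounded, and hence bounded. By homogeneity, $\gamma(Y,K)>0$. $\square$

This has a consequence for linear constraints with values in an infinite-dimensional space. Recall that Robinson's constraint qualification [16] for the system $Av=b$, $v\in L$, reads $b\in\operatorname{int}A(L)$.

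**Theorem 7.2.** *For an infinite-dimensional reflexive Banach lattice $V$, the following are equivalent:*

(i) *for every generating ordering cone $L\subset V$, there are an infinite-dimensional Banach space $U$ and a bounded operator $A:V\to U$ with $A(L)=U$;*

(ii) *there are an infinite-dimensional Banach space $U$ and a bounded operator $A:V\to U$ with $\operatorname{int}A(V_+)\ne\emptyset$;*

(iii) *$V^*$ contains a square.*

*Proof.* Clearly (i) implies (ii).

Assume (ii). Compose $A$ with the quotient map of $U$ by the span of an interior point of $A(V_+)$. The new range space is still infinite-dimensional, and the image of $V_+$ is a cone containing a neighborhood of $0$. We may thus suppose that $A(V_+)=U$. Then $Y=A^*(U^*)$ is an infinite-dimensional closed subspace of $V^*$, with $Y^\perp=\ker A$ and $V_++\ker A=V$. By Proposition 7.1, $Y$ is $(V^*)_+$-strict. Theorem 5.2 gives (iii).

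Assume (iii), and let $L$ be generating. By Krein's theorem (see [2]), $K=L^*$ is a normal cone in $V^*$, and $K^*=L$ by reflexivity. Theorem 5.2 provides an infinite-dimensional $K$-strict subspace $Y\subset V^*$. By Proposition 7.1, the restriction operator $V=V^{**}\to Y^*$ maps $L$ onto $Y^*$. $\square$

By Theorem 5.2 and Corollary 5.3, the reflexive lattice $V=G^*$ fails (iii). Consequently, no system $Av=b$, $v\ge0$, on this lattice satisfies Robinson's constraint qualification when $A$ is a bounded operator into an infinite-dimensional Banach space.

## References

[1] D. J. Aldous, *Subspaces of $L^1$, via random measures*, Trans. Amer. Math. Soc., 267 (1981), pp. 445–463.

[2] C. D. Aliprantis and R. Tourky, *Cones and Duality*, Grad. Stud. Math. 84, AMS, Providence, RI, 2007.

[3] G. P. Barker and J. Foran, *Self-dual cones in Euclidean spaces*, Linear Algebra Appl., 13 (1976), pp. 147–155.

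[4] E. Bednarczuk and W. Song, *PC points and their application to vector optimization*, Pliska Stud. Math. Bulgar., 12 (1998), pp. 21–30.

[5] E. Casini and E. Miglierina, *The geometry of strict maximality*, SIAM J. Optim., 20 (2010), pp. 3146–3160.

[6] A. Daniilidis, C. A. De Bernardi, and E. Miglierina, *ABB theorems: Results and limitations in infinite dimensions*, arXiv:2407.10509, 2024.

[7] V. Ferenczi and C. Rosendal, *Banach spaces without minimal subspaces – examples*, Ann. Inst. Fourier, 62 (2012), pp. 439–475.

[8] T. Figiel, W. B. Johnson, and L. Tzafriri, *On Banach lattices and spaces having local unconditional structure, with applications to Lorentz function spaces*, J. Approx. Theory, 13 (1975), pp. 395–412.

[9] W. T. Gowers, *Lipschitz functions on classical spaces*, European J. Combin., 13 (1992), pp. 141–151.

[10] W. T. Gowers, *A solution to Banach's hyperplane problem*, Bull. London Math. Soc., 26 (1994), pp. 523–530.

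[11] W. T. Gowers and B. Maurey, *The unconditional basic sequence problem*, J. Amer. Math. Soc., 6 (1993), pp. 851–874.

[12] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer-Verlag, Berlin, 1979.

[13] B. Maurey and H. P. Rosenthal, *Normalized weakly null sequence with no unconditional subsequence*, Studia Math., 61 (1977), pp. 77–98.

[14] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer-Verlag, Berlin, 1986.

[15] E. Odell and Th. Schlumprecht, *The distortion problem*, Acta Math., 173 (1994), pp. 259–281.

[16] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.
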